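# Continual Nonlinear ICA Needs Exactly $2n_s$ Revisions

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability theorems for nonlinear independent component analysis (ICA) assume that the observed distributions vary enough. A continual learner has no such guarantee, since a stream can run forever without identifying the sources. We ask instead how often a new distribution can force the learner to revise its encoder. For $n_s\ge2$ changing sources with analytic densities, and with no variability assumption, the optimal worst-case number of revisions is exactly $2n_s$. The lower bound holds for every deterministic learner, even one with unlimited data, memory and computation. Gaussian sources already force $2n_s-1$ revisions from every randomized learner, almost surely. We also show that a memory of $2n_s+1$ distributions, selected online, has exactly the solutions of joint training. This size is optimal when an invariant source is present, and optimal within one when all of at least three sources change.

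## 1 Introduction

Nonlinear ICA seeks an invertible encoder whose outputs are independent. One distribution leaves this encoder badly undetermined [1]. Several distributions can determine it: if $n_s$ sources change, then $2n_s+1$ distributions satisfying a rank condition identify each of them [2, 3].

Sun et al. [4] moved this problem to the continual setting, where the distributions, also called domains, arrive one at a time. Their model has a shared encoder and a component-wise flow for each domain. Their method retrains the encoder on every domain and adds samples from every domain to a replay memory. They also point out that individual sources may repeat their distributions, so the rank condition can fail however many domains have arrived.

This suggests a question that identifiability theory does not address. **How many domains in a stream can force a change of the shared encoder, and how many must be remembered?** The question makes sense even when the sources never become identifiable.

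The classical cross-derivative argument, combined with a rank count, gives upper bounds of $2n_s$ revisions and $2n_s+1$ stored domains. One might expect both to be wasteful. That argument treats the first and second derivatives of a single map as unrelated unknowns. Moreover, a learner could choose among the remaining solutions so as to anticipate future domains.

Our main result is that no learner can save even one revision in the worst case. We construct streams on which every domain after the first refutes the learner's current encoder, $2n_s$ times in a row, although one model generates all of them. We also construct $2n_s+1$ domains that identify the changing sources, and no longer do so when any one of them is deleted. The count known as a sufficient condition for identifiability is thus the exact worst-case cost of learning continually.

## 2 Related Work

**Identifiability of nonlinear ICA.** The rank condition on first and second derivatives is due to Hyvärinen, Sasaki and Turner [2]. Kong et al. [3] adapted it to invariant sources, and [4] gives subspace identifiability from $n_s+1$ domains. Fewer domains suffice under extra structure, such as single-node interventions [5], sparse mixing [6], or mixing induced by an acyclic causal model [7]. Continual identification for temporal data is studied in [8]. These results give conditions under which a collection of domains identifies the sources. We know of no earlier mistake bound for nonlinear ICA.

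**Continual and online learning.** We use the mistake-bound model of Littlestone [9]. Relearning only when a task leaves the span of earlier tasks is an idea of Balcan, Blum and Vempala [10] for linear representations, and our upper bound applies it pointwise to derivatives. General continual learning problems can require very large memory [11, 12]. Our memory bounds concern the number of domains represented in an episodic memory such as that of GEM [13], which [4] uses.

**Independence-preserving maps.** Our constructions use the neutrality of Dirichlet laws [14] and an identity of Koudou and Vallois [15] for generalized beta laws, restated in [16, Theorem 3.3]. Gyotoku [17] describes the laws whose independence a fixed planar map preserves through additive functional equations. That literature starts from given maps. We need nested families of laws that remain ambiguous whichever encoder is proposed next.

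## 3 Revising Nonlinear ICA Along a Stream of Distributions

Section 3.1 defines the model and the learning problem. Section 3.2 states the bounds, and Section 3.3 describes the optimal learner.

### 3.1 Problem Setting

As in [4], the observation is $x=g(z)$. Here $z$ ranges over an open box in $\mathbb R^n$, meaning a product of open intervals, and $g$ is a $C^2$ diffeomorphism onto a manifold $\mathcal X$. In domain $t=0,1,2,\dots$, the sources $z_i$ are independent with positive $C^2$ densities $p_{t,i}$. For $i>n_s$ these densities do not depend on $t$. Let $P_t$ be the law of $x$.

We call the stream **analytic** if $\log p_{t,i}$ is real-analytic for all $t$ and all $i\le n_s$. Gaussian and Gaussian-mixture sources are examples. The mixing $g$ need not be analytic.

An **encoder** is a $C^2$ diffeomorphism $f$ from $\mathcal X$ onto an open box. It **fits** a law if its coordinates are independent under that law. Equivalently, the decoder $f^{-1}$ matches the law with some factorized prior. Write $\mathcal S(M)$ for the set of encoders that fit $P_t$ for all $t\in M$.

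An encoder **isolates** a variable if that variable is a strictly monotone function of one of its coordinates. Component-wise identifiability means that every fitting encoder isolates every changing source.

**Definition 1 (Mistake).** After seeing the laws $P_0,\dots,P_{t-1}$, a learner announces an encoder $f_t$. It makes a *mistake* at time $t\ge1$ if $f_t$ does not fit $P_t$.

A mistake is exactly the event that no new domain-specific prior can explain $P_t$, so that the shared encoder must be revised.

### 3.2 Mistake and Memory Bounds

#### 3.2.1 Upper Bounds

Let $\ell_t=\log(dP_t/dP_0)$ and $\ell_{t,i}=\log(p_{t,i}/p_{0,i})$. Define
$$
w_t(z)=\big(\ell_{t,1}''(z_1),\dots,\ell_{t,n_s}''(z_{n_s}),\ \ell_{t,1}'(z_1),\dots,\ell_{t,n_s}'(z_{n_s})\big)\in\mathbb R^{2n_s}.
$$
These vectors are the rows of the matrix in [4, Lemma 1]. Start with the memory $M_0=\{0\}$. Put $M_t=M_{t-1}\cup\{t\}$ if the vectors $w_s(z)$, for $s\in(M_{t-1}\cup\{t\})\setminus\{0\}$, are linearly independent for some $z$. Otherwise put $M_t=M_{t-1}$.

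**Theorem 1.** *For every analytic stream and every $t$, the set $M_t$ depends only on the observed laws, and*
$$
|M_t|\le 2n_s+1,\qquad \mathcal S(M_t)=\mathcal S(\{0,\dots,t\}).
$$
*A learner that announces any $f_t\in\mathcal S(M_{t-1})$ makes at most $2n_s$ mistakes.*

The proof is in Appendix A1.1. The learner does not need to know $n_s$. The same argument shows that the existence of a common encoder can be checked on small subfamilies.

**Corollary 1.** *Suppose that every subfamily of at most $2n+2$ members of a family of laws on $\mathcal X$ is an analytic stream, with a mixing that may depend on the subfamily. Then one encoder fits the whole family.*

#### 3.2.2 Lower Bounds for Mistakes

**Theorem 2.** *Let $2\le n_s\le n$. For every deterministic learner there is an analytic stream $P_0,\dots,P_{2n_s}$, with analytic mixing, on which it makes a mistake at every time $t=1,\dots,2n_s$. Hence the optimal mistake bound is exactly $2n_s$.*

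The proof is in Appendix A1.2. The adversary works in three phases.

1. It hides each of $n_s$ likelihood ratios with a measure-preserving flow that fixes the earlier ratios. This forces $n_s$ mistakes.
2. The resulting family of laws lies in three larger families that have no common encoder. This forces one mistake.
3. Each larger family offers two incompatible variables to split off as a source. Either choice leaves a Dirichlet family, where the same dilemma recurs. This forces $n_s-1$ mistakes.

All but one of these mistakes can be forced with Gaussian sources, by an adversary that never looks at the learner.

**Theorem 3.** *Let $2\le n_s\le n$. There is a probability distribution over streams $P_0,\dots,P_{2n_s-1}$, with Gaussian sources and analytic mixing, on which every randomized learner almost surely makes $2n_s-1$ mistakes.*

The proof is in Appendix A1.3.

**Remark 1.** In [4], the learner knows $n_s$ and requires its last $n-n_s$ coordinates to have invariant laws. Theorems 1–3 also hold for this stricter notion of fit.

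#### 3.2.3 Lower Bounds for Memory

Apply Theorem 2 to the learner of Theorem 1. Every domain of the resulting stream strictly shrinks the solution set. A memory that never deletes a domain, and always has the solutions of joint training, therefore needs $2n_s+1$ slots. The next theorem allows the memory to be chosen with hindsight.

**Theorem 4.** *In each case below there is an analytic stream, with beta sources, whose changing sources are component-wise identifiable from all its domains but from no proper subfamily.*

*(a) For $n>n_s\ge1$, there is such a stream of $2n_s+1$ domains.*

*(b) For $n=n_s\ge3$, there is such a stream of $2n_s$ domains.*

The proof is in Appendix A1.4. Part (a) matches Theorem 1 exactly. It uses the notion of fit from Section 3.1, which does not prescribe how many coordinates change. In part (b), the two notions of fit coincide.

**Densities that are not analytic.** For merely smooth densities there is no finite mistake bound. However, each point of $\mathcal X$ witnesses at most $2n_s$ mistakes of a learner that fits all past domains. Appendix A2 proves both facts and gives a bound for approximate fits.

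### 3.3 Method

**Selecting domains.** Draw one probe point $x^*$ from $P_0$. When domain $t$ arrives, evaluate the gradient and Hessian of $\ell_t$ at $x^*$ in a fixed chart. Store the domain if this pair is outside the span of the stored pairs. For every fixed analytic stream, this test almost surely produces the sets $M_t$ (Appendix A1.1). It does not require solving ICA.

**Updating the model.** When a domain is stored, refit the encoder on the memory. Otherwise keep the encoder and fit only the new domain's component-wise prior. By Theorem 1, the encoder is at all times an exact solution of joint training on the whole past.

## 4 Examples

**A stream that never identifies its sources.** Let the sources be Gaussian with unit variances and changing means. Every rotation of the changing sources fits every domain, so for $n_s\ge2$ identifiability never occurs. Here $\ell_{t,i}''=0$, so the method stores at most $n_s+1$ domains and makes at most $n_s$ mistakes.

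**Three sources and six indispensable domains.** Let $z_0\sim\mathrm{Beta}(p,1)$, $z_1\sim\mathrm{Beta}(a,b)$ and $z_2\sim\mathrm{Beta}(a',b')$. The following is the smallest case of Theorem 4(b).

| $p$ | $(a,b)$ | $(a',b')$ | Only relation violated |
|---|---|---|---|
| $1/2$ | $(1/2,\,3/2)$ | $(3/2,\,3/2)$ | $a=p+1$ |
| $1/2$ | $(3/2,\,1/2)$ | $(3/2,\,3/2)$ | $b=p+1$ |
| $1/2$ | $(3/2,\,3/2)$ | $(3/2,\,3/2)$ | $a+b=4p$ |
| $1$ | $(2,2)$ | $(4,2)$ | $a'=p+1$ |
| $1$ | $(2,2)$ | $(2,4)$ | $b'=p+1$ |
| $1$ | $(2,2)$ | $(2,2)$ | $a'+b'=6p$ |

Each of the six relations has an entangled encoder that fits all domains satisfying it. Deleting any row therefore admits a wrong solution.

## 5 Conclusion

An analytic stream can postpone identification forever, but it can force only $2n_s$ revisions of a suitably chosen encoder. For $n_s\ge2$, no deterministic learner guarantees fewer, and randomization saves at most one. A memory of $2n_s+1$ domains reproduces joint training, and in general no smaller memory does.

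**Limitations.** The results concern population laws. Memory is counted in domains rather than samples, and we make no claim about the cost of finding a fitting encoder.

**Future work.** Two gaps of size one remain. The optimal expected number of mistakes for randomized learners lies between $2n_s-1$ and $2n_s$. For $n=n_s\ge3$, the optimal memory chosen with hindsight is either $2n$ or $2n+1$.

# Appendix

## A1 Proofs and Discussion

Write $m=n_s$. Given an encoder $f$, we use the coordinates $y=f(x)$ and write $\partial_j=\partial/\partial y_j$. A function is **$f$-additive** if it is a sum of functions of single coordinates $y_j$. For a fixed base point $y^0$, this means
$$
\ell(y)=\sum_{j=1}^n\ell(y_j,y^0_{-j})-(n-1)\ell(y^0)\quad\text{for all }y. \tag{1}
$$
Additivity is therefore preserved by pointwise limits. For $C^2$ functions, it is equivalent to the vanishing of all mixed second derivatives.

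A positive continuous density is a product exactly when its logarithm is additive. This gives a fact used throughout:

$(\ast)$ *If $f$ fits $P$, then $f$ fits $P'$ if and only if $\log(dP'/dP)$ is $f$-additive.*

The next lemma is the one-source form of the argument in [2].

**Lemma 1.** *Let $\zeta:\mathcal X\to J$ be a $C^2$ submersion onto an open interval. Let $\varphi_1,\varphi_2$ be analytic on $J$, with $1,\varphi_1,\varphi_2$ linearly independent. If $\varphi_1(\zeta)$ and $\varphi_2(\zeta)$ are $f$-additive, then $f$ isolates $\zeta$.*

*Proof.* For $j\ne k$ and $r=1,2$,
$$
\varphi_r''(\zeta)\,\partial_j\zeta\,\partial_k\zeta+\varphi_r'(\zeta)\,\partial_j\partial_k\zeta=0.
$$
The Wronskian $\varphi_1''\varphi_2'-\varphi_1'\varphi_2''$ is analytic and not identically zero, so its zeros are discrete. Thus $\partial_j\zeta\,\partial_k\zeta=0$ on a dense set, and by continuity everywhere. The open sets $\{\partial_j\zeta\ne0\}$ are disjoint and cover a connected box. One of them is therefore the whole box. ∎

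Two variables isolated by the same encoder are either monotone functions of each other or have a rectangle as their joint range. In particular:

$(\ast\ast)$ *No encoder isolates two variables whose joint range is a nonempty open set other than a rectangle.*

### A1.1 Proof of Theorem 1 and Corollary 1

A linear relation $\sum_s c_sw_s(z)=0$ says that $\sum_s c_s\ell_s$ has zero gradient and zero Hessian at $g(z)$. This property does not depend on the $C^2$ chart. Hence $M_t$ depends only on the observed laws. Since the vectors $w_s(z)$ lie in $\mathbb R^{2m}$, we have $|M_t|\le2m+1$.

The minors formed from these vectors are analytic in $z$. Vectors that are independent somewhere are therefore independent outside a closed null set. A stream involves only countably many minors, which also justifies the probe point in Section 3.3.

For an encoder $f$, let $h=g^{-1}\circ f^{-1}$. The chain rule gives the identity used in [2, 3, 4]:
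$$
\partial_j\partial_k\ell_t=\sum_{i\le m}\Big(\ell_{t,i}''\,\partial_jh_i\,\partial_kh_i+\ell_{t,i}'\,\partial_j\partial_kh_i\Big). \tag{2}
$$
At each point, the right side is a linear function of $w_t$ whose coefficients do not depend on $t$.

Suppose that $t$ is not stored, and let $f\in\mathcal S(M_{t-1})$. On a dense set of $z$, the stored vectors are independent and $w_t(z)$ lies in their span. By $(\ast)$ and (2), the mixed derivatives of $\ell_t$ vanish on a dense set, hence everywhere. So $f$ fits $P_t$.

Induction gives $\mathcal S(M_t)=\mathcal S(\{0,\dots,t\})$, and this set contains $g^{-1}$. A mistake can occur only when $t$ is stored, which happens for at most $2m$ values of $t\ge1$. ∎

For Remark 1, invariance of coordinate $j$ is the additional condition $\partial_j\ell_t=0$. This is also linear in $w_t$, so the same proof applies. The lower bounds persist because a stricter notion of fit can only add mistakes.

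*Proof of Corollary 1.* Fix a member $P_0$. Call a set of other members independent if the gradient–Hessian pairs of their log ratios are independent at some point. By hypothesis, no $2n+1$ members are independent. Choose a largest independent set $I$ and an encoder fitting $I\cup\{0\}$. For any other $t$, the family $I\cup\{0,t\}$ is an analytic stream, and the argument above shows that the encoder fits $P_t$. ∎

### A1.2 Proof of Theorem 2

Let $N$ be an analytic manifold that is analytically diffeomorphic to $\mathbb R^m$. Let $Q$ be a law on $N$ with positive analytic density. We take
$$
\mathcal X=N\times\mathbb R^{n-m},\qquad P_0=Q\otimes\mathcal N(0,I),
$$
and regard functions on $N$ as functions on $\mathcal X$.

A **space** will mean a finite-dimensional vector space $V$ of analytic functions on $N$ that contains the constants, and in which each $\ell$ satisfies $\mathbb E_Qe^{\epsilon|\ell|}<\infty$ for some $\epsilon>0$. By Hölder's inequality, the tilted law $P^\ell\propto e^\ell P_0$ exists for all $\ell$ near $0$ in $V$.

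A space $V$ is **realizable** if there is an analytic diffeomorphism from $N$ onto a box whose coordinates are independent under $Q$ and make every member of $V$ additive. All tilts by members of $V$ then belong to one analytic model with $m$ changing sources. An encoder $f$ **accepts** $V$ if it fits $P_0$ and every member of $V$ is $f$-additive.

**Definition 2 (Depth).** A space has depth at least $0$ if it is realizable. It has depth at least $k+1$ if it is contained in every member of a nonempty collection of spaces of depth at least $k$, and no encoder accepts all members of that collection.

Lower bounds on depth pass to subspaces. They are also preserved by pullback under analytic diffeomorphisms that carry one base law to the other.

**Lemma 2.** *If $f$ does not accept $V$, then $f$ fails to fit $P^\ell$ for almost every $\ell$ near $0$ in $V$. If the space of constants has depth at least $k$, then every deterministic learner can be forced to make $k$ consecutive mistakes.*

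*Proof.* Suppose that the $\ell$ for which $f$ fits $P^\ell$ affinely span $V$. Their differences span $V$ and are additive by $(\ast)$. Then $f$ also fits $P_0$, so it accepts $V$. Otherwise these $\ell$ lie in a proper affine subspace. This proves the first claim.

For the second, start from the constants $V_0$. Given $f_t$, choose $V_t\supseteq V_{t-1}$ of depth at least $k-t$ that $f_t$ does not accept. Present a tilt by a member of $V_t$ that $f_t$ does not fit. The final space $V_k$ is realizable, so one model generates the whole stream. ∎

It remains to choose $(N,Q)$ so that the constants have depth at least $2m$.

**Hiding likelihood ratios.** We use Nambu flows [18], which here play the role of the radial twists in [1].

**Lemma 3.** *Let $m\ge2$. Let $\psi_1,\dots,\psi_m:N\to\mathbb R$ be proper analytic functions with $d\psi_1\wedge\dots\wedge d\psi_m\not\equiv0$, and fix $k$. There are $Q$-preserving analytic diffeomorphisms $\Phi_\tau$, $\tau\in\mathbb R^3$, such that:*

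1. *$\psi_j\circ\Phi_\tau=\psi_j$ for all $j\ne k$;*
2. *for every encoder $f$, the function $\psi_k\circ\Phi_\tau$ is $f$-additive only for a null set of $\tau$.*

*Consequently, if a space of depth at least $D$ contains $\psi_1,\dots,\psi_m$, then the constants have depth at least $D+m$.*

*Proof.* Let $\Omega$ be the volume form of $Q$, and define the analytic vector field $v$ by
$$
\iota_v\Omega=\bigwedge_{j\ne k}d\psi_j.
$$
The right side is closed, so $v$ preserves $\Omega$. Since $(v\varphi)\Omega=d\varphi\wedge\iota_v\Omega$ for every function $\varphi$, we have $v\psi_j=0$ for $j\ne k$, and $u:=v\psi_k\not\equiv0$.

Let $\psi$ be one of the $\psi_j$ with $j\ne k$. The field $(\tau_0+\tau_1\psi+\tau_2\psi^2)v$ also preserves $\Omega$. It is complete, because its orbits stay in compact level sets of $\psi$. Let $\Phi_\tau$ be its time-one map. This map is jointly analytic in $\tau$ and the point, and it satisfies property 1.

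For fixed $y$, identity (1) for $\psi_k\circ\Phi_\tau$ is an analytic equation in $\tau$. If property 2 fails, then $\psi_k\circ\Phi_\tau$ is therefore additive for every $\tau$. Differentiating at $\tau=0$ shows that $u$, $u\psi$ and $u\psi^2$ are additive. For $i\ne l$,
$$
0=\partial_i\partial_l(u\psi^2)-2\psi\,\partial_i\partial_l(u\psi)+\psi^2\,\partial_i\partial_lu=2u\,\partial_i\psi\,\partial_l\psi.
$$
Since $u\ne0$ on a dense set, $\partial_i\psi\,\partial_l\psi=0$ everywhere.

By Sard's theorem, $\psi$ has a nonempty regular level set in $N$. Let $K$ be one of its components. It is a compact manifold without boundary, of dimension $m-1\ge1$. The set $L=f(K\times\mathbb R^{n-m})$ is a connected hypersurface, closed in the box $f(\mathcal X)$.

The normal of $L$ points along a coordinate axis at each point, and by connectedness the axis is always the same. So $L$ is an open and closed subset of a coordinate slice of the box. It equals that slice and is contractible. But $H_{m-1}(L;\mathbb Z/2)=H_{m-1}(K;\mathbb Z/2)\ne0$. This contradiction proves property 2.

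Finally, let $U_k=\operatorname{span}\{1,\psi_1,\dots,\psi_k\}$. The spaces $U_k\circ\Phi_\tau$ have the same depth as $U_k$ and contain $U_{k-1}$, and no encoder accepts them all. Passing from $U_k$ to $U_{k-1}$ thus gains one unit of depth. Apply this for $k=m,\dots,1$. ∎

**Splitting a Dirichlet family.** Let $\Sigma_k$ be the open simplex of positive vectors in $\mathbb R^{k+1}$ with sum one.

**Lemma 4.** *Suppose that $N=\mathcal B\times\Sigma_k$, where $k\ge1$ and $\mathcal B$ is a box. Suppose that $Q$ is a product law on $\mathcal B$ times a Dirichlet law for $\pi\in\Sigma_k$. Let $U$ be a space of additive functions on $\mathcal B$. Then $V=U+\operatorname{span}\{\log\pi_j\}$ has depth at least $k-1$.*

*Proof.* For $k=1$, the coordinates of $\mathcal B$ together with $\pi_1$ realize $V$.

Let $k\ge2$ and $i\in\{1,2\}$. By neutrality [14], $\pi_i$ is independent of the Dirichlet vector $(\pi_j/(1-\pi_i))_{j\ne i}$. So $V_i=V+\mathbb R\log(1-\pi_i)$ has the form in the lemma, with box $\mathcal B\times(0,1)$ and simplex $\Sigma_{k-1}$. By induction it has depth at least $k-2$.

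An encoder accepting $V_i$ isolates $\pi_i$, by Lemma 1. The joint range of $(\pi_1,\pi_2)$ is a triangle, so by $(\ast\ast)$ no encoder accepts both $V_1$ and $V_2$. ∎

**Joining the two phases.** Take
$$
N=\{(\xi,\eta):0<\xi<\eta\}\times\Sigma_{m-2},
$$
with simplex coordinate $\omega=(\omega_1,\dots,\omega_{m-1})$. When $m=2$, the simplex is the point $\omega_1=1$. For $\alpha,\beta>0$, let $Q_{\alpha,\beta}$ make $\omega$ uniform and independent of $(\xi,\eta)$, and give $(\xi,\eta)$ the density proportional to
$$
(\eta-\xi)^{m-2}(\xi+\alpha)^{-m}(\eta+\beta)^{1-2m}. \tag{3}
$$
Put
$$
Y=\frac{\xi(\eta+\alpha)}{\eta(\xi+\alpha)},\qquad W=\frac{\xi+\beta}{\eta+\beta}.
$$
Both $F_{\alpha,\beta}=(\eta,Y,\omega)$ and $G_{\alpha,\beta}=(\xi,W,\omega)$ are analytic diffeomorphisms onto $(0,\infty)\times(0,1)\times\Sigma_{m-2}$. Direct differentiation gives
$$
(1-Y)^{m-2}\,\frac{\partial Y}{\partial\xi}=\frac{\alpha^{m-1}(\eta-\xi)^{m-2}(\eta+\alpha)}{\eta^{m-1}(\xi+\alpha)^m},
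$$
$$
W^{m-1}(1-W)^{m-2}\left|\frac{\partial W}{\partial\eta}\right|=\frac{(\xi+\beta)^m(\eta-\xi)^{m-2}}{(\eta+\beta)^{2m-1}}.
$$
Dividing (3) by these expressions yields two factorizations.

- **(F)** The variables $\eta,Y,\omega$ are independent, $Y\sim\mathrm{Beta}(1,m-1)$, and $\eta$ has density proportional to $\eta^{m-1}(\eta+\alpha)^{-1}(\eta+\beta)^{1-2m}$.
- **(G)** The variables $\xi,W,\omega$ are independent, $W\sim\mathrm{Beta}(m,m-1)$, and $\xi$ has density proportional to $(\xi+\alpha)^{-m}(\xi+\beta)^{-m}$.

Up to changes of single coordinates, this is a case of the Koudou–Vallois identity [15]. We chose its parameters so that each factorization has an extra symmetry, used below. The marginal densities behave like powers at their endpoints. Hence (3) is integrable, and all logarithms below have small exponential moments.

Define
$$
A=\log\frac{\xi}{\xi+\alpha},\qquad B_i=\log\frac{(\eta-\xi)\,\omega_i}{(\xi+\alpha)(\eta+\beta)},\qquad C=-\log(\eta+\beta),
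$$
and the spaces
$$
E_{\alpha,\beta}=\operatorname{span}\{1,A,B_1,\dots,B_{m-1},C\},
$$
$$
V_{\alpha,\beta}=\operatorname{span}\{1,A+C,B_1+C,\dots,B_{m-1}+C\}.
$$
Up to additive constants, these functions have the following expressions.

| | In the chart $F_{\alpha,\beta}$ | In the chart $G_{\alpha,\beta}$ |
|---|---|---|
| $A+C$ | $\log Y+\log\dfrac{\eta}{(\eta+\alpha)(\eta+\beta)}$ | $\log W+\log\dfrac{\xi}{(\xi+\alpha)(\xi+\beta)}$ |
| $B_i+C$ | $\log((1-Y)\omega_i)+\log\dfrac{\eta}{(\eta+\beta)^2}$ | $\log\dfrac{W(1-W)\omega_i}{(\xi+\alpha)(\xi+\beta)}$ |
| $C$ | $-\log(\eta+\beta)$ | $\log W-\log(\xi+\beta)$ |

**Lemma 5.** *With base law $Q_{\alpha,\beta}$, the space $E_{\alpha,\beta}$ has depth at least $m-1$. If $\alpha\ne\beta$, then $V_{\alpha,\beta}$ has depth at least $m$.*

*Proof.* By (F), the vector $(Y,(1-Y)\omega)$ is Dirichlet on $\Sigma_{m-1}$ and independent of $\eta$. Let $E^F$ be spanned by the logarithms of its entries, together with $1$, $\log\eta$, $\log(\eta+\alpha)$ and $\log(\eta+\beta)$. Define $E^G$ in the same way from $(W,(1-W)\omega)$ and $\xi$.

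Both spaces contain $E_{\alpha,\beta}$, by the table. Both have depth at least $m-2$, by Lemma 4. An encoder accepting both would isolate $\xi$ and $\eta$, by Lemma 1. This contradicts $(\ast\ast)$ and proves the first claim.

For the second claim, let $\sigma(\eta,Y,\omega)=(\alpha\beta/\eta,Y,\omega)$, and define
$$
\Psi_+=F_{\beta,\alpha}^{-1}\circ\sigma\circ F_{\alpha,\beta},\qquad \Psi_-=G_{\beta,\alpha}^{-1}\circ G_{\alpha,\beta}.
$$
We claim that both maps carry $Q_{\alpha,\beta}$ to $Q_{\beta,\alpha}$ and satisfy $V_{\beta,\alpha}\circ\Psi_\pm=V_{\alpha,\beta}$.

For $\Psi_-$, this holds because (G) and the first two entries of the $G$ column are symmetric in $\alpha,\beta$.

For $\Psi_+$, put $\eta'=\alpha\beta/\eta$. Then
$$
\eta'+\alpha=\frac{\alpha(\eta+\beta)}{\eta},\qquad \eta'+\beta=\frac{\beta(\eta+\alpha)}{\eta}.
$$
It follows that $\eta'$ has density proportional to $\eta'^{\,m-1}(\eta'+\beta)^{-1}(\eta'+\alpha)^{1-2m}$, which is (F) with $\alpha,\beta$ exchanged. It also follows that
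$$
\frac{\eta'}{(\eta'+\alpha)(\eta'+\beta)}\propto\frac{\eta}{(\eta+\alpha)(\eta+\beta)},\qquad \frac{\eta'}{(\eta'+\alpha)^2}\propto\frac{\eta}{(\eta+\beta)^2}.
$$
With the $F$ column of the table, this proves the claim.

Thus the three spaces
$$
E=E_{\alpha,\beta},\qquad E_+=E_{\beta,\alpha}\circ\Psi_+,\qquad E_-=E_{\beta,\alpha}\circ\Psi_-
$$
contain $V_{\alpha,\beta}$ and have depth at least $m-1$. Suppose that an encoder accepts all three.

The space $E$ contains $\log(\eta+\beta)$, and $E_+$ contains $\log\frac{\eta}{\eta+\beta}$. So the encoder isolates $\eta$.

The space $E$ contains $\log\frac{\xi}{\xi+\alpha}$, and $E_-$ contains $\log\frac{\xi}{\xi+\beta}$. Since $\alpha\ne\beta$, these are independent modulo constants, so the encoder isolates $\xi$. This again contradicts $(\ast\ast)$. ∎

**End of the proof.** Take $\alpha=1$ and $\beta=2$. Write $R_0=A+C$ and $R_i=B_i+C$, and put
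$$
\psi_j=R_{j-1}+\sum_{i=0}^{m-1}R_i\in V_{1,2},\qquad j=1,\dots,m.
$$
We check the hypotheses of Lemma 3.

The functions $A,B_i,C$ are negative, so a lower bound on $\psi_j$ gives a lower bound on each of them. Then $\eta$ is bounded above, while $\xi$ and every $(\eta-\xi)\omega_i$ are bounded away from zero. These conditions confine the point to a compact subset of $N$. Hence $\psi_j$ is proper.

For $i\ge1$, write $R_i=R+\log\omega_i$, where $R=\log\frac{\eta-\xi}{(\xi+1)(\eta+2)^2}$. The vector $(\psi_1,\dots,\psi_m)$ is a diffeomorphic image of $(R_0,R,\omega)$. Along $\eta=2\xi+2$ we have $\partial_\eta R=0$, while $\partial_\xi R<0$ and $\partial_\eta R_0<0$. The Jacobian of $(R_0,R)$ is nonzero there, so $d\psi_1\wedge\dots\wedge d\psi_m\not\equiv0$.

By Lemmas 5 and 3, the constants have depth at least $2m$. Lemma 2 completes the proof. ∎

### A1.3 Proof of Theorem 3

Take $N=\mathbb R^m$ with the standard Gaussian law. The functions
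$$
\psi_1=|x|^2,\qquad \psi_j=|x|^2+x_{j-1}\quad(2\le j\le m)
$$
satisfy the hypotheses of Lemma 3. Let $\Phi^{(k)}_\tau$ and $U_k$ be the maps and spaces from its proof.

Draw independent standard Gaussian vectors $\tau_1,\dots,\tau_m\in\mathbb R^3$. Put
$$
\Theta_0=\mathrm{id},\qquad \Theta_k=\Phi^{(k)}_{\tau_k}\circ\Theta_{k-1},\qquad V_k=U_k\circ\Theta_k.
$$
Let $\zeta=\Theta_m(x)$, and draw an independent uniformly random orthonormal basis $e_1,\dots,e_m$. For $1\le j\le m-1$, put
$$
V_{m+j}=\operatorname{span}\{1,\zeta_1,\dots,\zeta_m,|\zeta|^2,(e_1\cdot\zeta)^2,\dots,(e_j\cdot\zeta)^2\}.
$$
The spaces $V_1,\dots,V_{2m-1}$ are nested. Let $P_t$ be the tilt of $P_0$ by a random combination of the listed generators of $V_t$, with fresh independent coefficients uniform on a small interval about zero. In the coordinates $e_i\cdot\zeta$, every such tilt is a product of Gaussians.

Condition on the learner's randomness and on all draws used before time $t$. This fixes $f_t$.

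If $t\le m$, apply Lemma 3 to the encoder $f_t\circ(\Theta_{t-1}^{-1}\times\mathrm{id})$. Almost surely, $f_t$ does not accept $V_t$.

If $t=m+j$, then accepting $V_t$ requires isolating $e_j\cdot\zeta$, by Lemma 1. One encoder isolates at most $n$ such linear forms, up to sign. But $e_j$ is conditionally uniform on a sphere of dimension $m-j\ge1$. Again, $f_t$ almost surely does not accept $V_t$.

In both cases, Lemma 2 gives a mistake almost surely. ∎

### A1.4 Proof of Theorem 4

Let $X\sim\mathrm{Beta}(a,b)$ and $X'\sim\mathrm{Beta}(a+b,c)$ be independent. Then $(XX',(1-X)X',1-X')$ is Dirichlet. By neutrality, the map
$$
\Lambda(X,X')=\Big(XX',\ \frac{(1-X)X'}{1-XX'}\Big)
$$
has independent coordinates. It is a diffeomorphism of $(0,1)^2$ that does not depend on $a,b,c$ and isolates neither input.

**A chain of relations.** Take the identity mixing. Let $z_0\sim\mathrm{Beta}(p,1)$, and let $z_i\sim\mathrm{Beta}(a_i,b_i)$ for $1\le i\le k$. Put $s_0=p+1$ and $s_i=a_i+b_i$. For a fixed $\rho>0$, consider the $2k+1$ affine relations
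$$
a_i=s_{i-1},\quad b_i=s_{i-1}\quad(1\le i\le k),\qquad s_k=2^k\rho\,p. \tag{4}
$$
Each relation has an entangled encoder that fits every domain satisfying it. For the three types of relation, apply $\Lambda$ respectively to
$$
(z_{i-1},z_i),\qquad (z_{i-1},1-z_i),\qquad \big(z_k,\ z_0^{1/(2^k\rho)}\big),
$$
and leave the other sources unchanged. The last case uses $z_0^{1/\kappa}\sim\mathrm{Beta}(\kappa p,1)$.

Let $\varepsilon=\rho p-(p+1)$. If $\varepsilon=0$, then $a_i=b_i=2^{i-1}(p+1)$ satisfies all of (4).

Suppose instead that $\varepsilon\ne0$ and $p+1+2\varepsilon>0$. Then each relation is the only one violated by some choice of positive parameters. To violate the last, use the values just given. To violate $a_i=s_{i-1}$, put
$$
a_i=s_{i-1}+2^i\varepsilon=2^{i-1}(p+1+2\varepsilon),
$$
and define all other $a_j,b_j$ recursively to equal $s_{j-1}$. Then $s_j=2^j\rho p$ for $j\ge i$, so the last relation holds. The case of $b_i$ is symmetric.

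**Part (a).** Let $z_0$ be an invariant source with $p=1$. Take $k=m$ and $\rho=3$, so that $\varepsilon=1$. For each relation, take a domain that violates only that relation. This gives $2m+1$ domains, and every proper subfamily admits an encoder that fails to isolate some changing source.

For each domain, some affine function of the parameters vanishes on all the other domains but not on it. The parameter vectors are therefore affinely independent, and their differences span $\mathbb R^{2m}$. By $(\ast)$, an encoder fitting all domains makes $\log z_i$ and $\log(1-z_i)$ additive for $1\le i\le m$. Lemma 1 shows that it isolates every changing source.

**Part (b).** Attach two chains to the same $z_0$, with positive lengths summing to $n-1$. Use $\rho=2$ for the first and $\rho=3$ for the second. There are $2n$ relations on $2n-1$ parameters, including $p$.

At $p=1$, the two chains have $\varepsilon=0$ and $\varepsilon=1$. At $p=1/2$, they have $\varepsilon=-1/2$ and $\varepsilon=0$. The positivity condition holds in both cases. Each of the $2n$ relations is therefore the only one violated by some domain, and no proper subfamily of these domains identifies the sources.

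As before, the parameter differences span the whole parameter space. An encoder fitting all $2n$ domains thus isolates the $n-1$ chain sources, necessarily by distinct coordinates.

With the chain sources fixed, the remaining coordinate $y$ is strictly monotone in $z_0$, and the direction is constant because the Jacobian never vanishes. In any one domain, both $y$ and $z_0$ are independent of the chain sources. So $y$ is the unique monotone map of that direction between their marginal laws. This holds for almost every value of the chain sources, and by continuity for all. Hence $z_0$ is isolated too. ∎

## A2 Discussion of Analyticity and Exact Fitting

For an encoder $f$, let $\delta_t^f(x)$ be the Euclidean norm of $(\partial_j\partial_k\ell_t)_{j<k}$ at $x$. If $f$ fits $P_0$, then it fits $P_t$ exactly when $\delta_t^f\equiv0$.

**Proposition 1.** *With $C^\infty$ densities, $n\ge2$ and $n_s\ge1$, every deterministic learner can be forced to make arbitrarily many mistakes. However, with $C^2$ densities, if each $f_t$ fits all earlier domains, then every $x$ satisfies $\delta_t^{f_t}(x)\ne0$ for at most $2n_s$ times $t$.*

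*Proof.* By (2), $\delta_t^{f_t}(g(z))\ne0$ implies that $w_t(z)$ is outside the span of the earlier vectors. This proves the second claim.

For the first, let $P_0$ be uniform on $(0,1)^n$, and choose disjoint open intervals $I_1,\dots,I_T\subset(0,1)$. Let $c_t$ be the centre of the slab $\{x_1\in I_t\}$. Let $\Phi_t$ rotate the first two coordinates about $c_t$ through an angle depending smoothly on $|x-c_t|^2$, with support in a small ball inside the slab. This map preserves volume [1].

Given $f_t$, choose the angle at $c_t$ so that the differential of $\zeta_t=x_1\circ\Phi_t$ there is parallel to none of the differentials of the coordinates of $f_t$. Take a smooth $\varphi_t$ supported in $I_t$, with $\varphi_t'=0$ and $\varphi_t''\ne0$ at the midpoint. The Hessian of $\varphi_t(\zeta_t)$ at $c_t$ is not diagonal in the coordinates $f_t$. By $(\ast)$, $f_t$ fails to fit at least one of the tilts by $\varphi_t(\zeta_t)$ and $2\varphi_t(\zeta_t)$. Present that tilt.

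The single encoder $\Phi_1\circ\dots\circ\Phi_T$ fits the whole stream, with one changing source. ∎

The last statement applies the standard leave-one-out argument for leverage scores. It needs neither analyticity nor exact fitting.

**Proposition 2.** *Fix $g$ and $P_0$, and let the domains $1,\dots,t$ be random and exchangeable. Let the random encoder $f$ satisfy*
$$
\mathbb E\int\sum_{s<t}(\delta_s^f)^2\,dP_0\le t\epsilon^2.
$$
*Then*
$$
\mathbb E\int\min(1,\delta_t^f)\,dP_0\le\frac{2n_s}{t}+\sqrt{2n_s}\,\epsilon.
$$

*Proof.* At a fixed point, let $H$ be the orthogonal projection of $\mathbb R^t$ onto the column space of the matrix with rows $w_1,\dots,w_t$. Put $\lambda=H_{tt}\in[0,1]$. Since $\operatorname{tr}H\le2m$, exchangeability gives $\mathbb E\lambda\le2m/t$.

By (2), each vector $d=(\partial_j\partial_k\ell_s)_{1\le s\le t}$ satisfies $Hd=d$, so $d_t^2\le\lambda|d|^2$. Sum over $j<k$ and write $S=\sum_{s<t}(\delta_s^f)^2$. This gives $(1-\lambda)(\delta_t^f)^2\le\lambda S$, and hence
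$$
\min(1,\delta_t^f)\le\lambda+(1-\lambda)\delta_t^f\le\lambda+\sqrt{\lambda S}.
$$
Integrate, take expectations, and apply the Cauchy–Schwarz inequality. ∎
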